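# Kernels for Hölder Functions on Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictors on a metric space are usually regularized by a Lipschitz or Hölder constant, whereas kernel methods require a Hilbert norm. Schölpple and Steinwart studied when all $\alpha$-Hölder functions lie in a reproducing kernel Hilbert space whose elements are $\beta$-Hölder, or whose kernel is bounded. They found necessary conditions and noted that they knew no sufficient condition for general metric spaces. We give necessary and sufficient conditions on arbitrary bounded metric spaces for every $\alpha<1$, and for $\alpha=1$ with $\beta\ge1/2$. In particular, a Lipschitz kernel whose Hilbert space contains all Lipschitz functions exists exactly when the metric space has finite length. For the remaining exponents we determine the critical dimension.

We also treat spaces on which no exact inclusion is possible. For $\alpha<1$, we determine the worst-case Rademacher complexity of the Hölder ball, up to constants depending only on $\alpha$, on every totally bounded metric space and at every sample size. Empirical risk minimization with a suitable kernel attains this rate.

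## 1 Introduction

Learning with Lipschitz and Hölder functions requires nothing of the input space beyond a metric [8, 12]. Learning in a reproducing kernel Hilbert space (RKHS) offers representer theorems and, for bounded kernels, generalization bounds of order $n^{-1/2}$. A kernel method is well specified under a Hölder assumption when its RKHS $\mathcal H$ satisfies

$$
\Lambda^\alpha(X)\subseteq\mathcal H\subseteq\Lambda^\beta(X). \tag{1}
$$

Here $\Lambda^\alpha(X)$ denotes the $\alpha$-Hölder functions on a bounded metric space $X$, and $\Lambda^0(X)$ denotes the bounded functions. Schölpple and Steinwart [15, Section 4.2] derived packing bounds that are necessary for (1). They left open the problem of finding a condition on a general metric space that implies (1), both for $\beta>0$ and for $\beta=0$.

We solve this problem. Let $N(r)$ be the covering number of $X$ at radius $r$. For a finitely supported probability measure $\mu$, let $V(\mu,r)$ be the least value of $\sum_A\sqrt{\mu(A)}$ over partitions into sets of diameter at most $r$. The criteria in Table 1 require no doubling or connectedness assumption.

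| Exponents | An RKHS satisfying (1) exists if and only if | Result |
|---|---|---|
| $0<\beta<\alpha<1$, or $\frac12<\beta<\alpha=1$ | $\int_0^1N(r)\,r^{2(\alpha-\beta)-1}\,dr<\infty$ | Theorem 1(ii) |
| $\alpha=1$, $\beta=\frac12$ | minimum spanning trees of finite subsets have uniformly bounded length | Theorem 1(iii) |
| $\alpha<1$, $\beta=0$ | $\sup_\mu\int_0^1V(\mu,r)\,r^{\alpha-1}\,dr<\infty$ | Theorem 2(ii) |

*Table 1. Exact criteria.*

For $\alpha=1$ and $\beta<1/2$, the corresponding integral conditions remain sufficient. They decide every space whose upper box dimension differs from $2(1-\beta)$. We do not obtain an exact criterion at that dimension.

*Relation to Embedding Theorems and Empirical Processes.* Steinwart [18] showed that no RKHS contains all continuous functions on an uncountable compact metric space. Fiedler [5] surveys how regularity passes between a kernel and its RKHS. The closest work is [15]. Our necessity proofs extend its use of randomly signed bumps from one scale to all scales, through the classical summation behind Assouad's embedding [2]. Our Hölder kernels come from electrical networks. Their construction uses optimal design [10], Pietsch's separation argument [14], and Schul's dimension-free form [16] of Jones's traveling salesman theorem [9].

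Sums of square roots of cell masses are classical in bounds for empirical processes and empirical Wasserstein distances [4, 6, 7, 20]. We show that their optimized version is sharp on every metric space when $\alpha<1$, and that a single kernel realizes it for all input distributions. The passage from covering numbers to a supremum over measures parallels the theory of majorizing measures [19].

*Contributions.*

1. We give sufficient conditions for (1) on arbitrary metric spaces and identify $2(\alpha-\beta)$ as the critical dimension for all $0\le\beta<\alpha\le1$.
2. In the cases of Table 1, we determine the best embedding constant up to factors independent of the space.
3. We show that covering numbers cannot decide the bounded-kernel problem.
4. We determine the Rademacher complexity of Hölder balls for $\alpha<1$, and prove that replacing the ball by a kernel class costs only a constant factor.

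Sections 2 and 3 fix notation and define the complexities. Section 4 states the results, whose proofs occupy the appendices.

## 2 Notation

Throughout, $(X,d)$ is a metric space rescaled to have diameter one. Balls $B(x,r)$ are closed, and $N(r)\le\infty$ is the least number of radius-$r$ balls that cover $X$. A family of points or finite sets is *$r$-separated* if distinct members are at distance greater than $r$. For $0<\alpha\le1$, put

$$
[f]_\alpha=\sup_{x\ne y}\frac{|f(x)-f(y)|}{d(x,y)^\alpha},\qquad
\|f\|_\alpha=\max\{\|f\|_\infty,[f]_\alpha\},\qquad \|f\|_0=\|f\|_\infty .
$$

The space $\Lambda^\alpha(X)$ carries the norm $\|\cdot\|_\alpha$, and $\mathcal F_\alpha$ is its unit ball.

A kernel is a real symmetric positive semidefinite function $k$. Its RKHS is $\mathcal H_k$, with closed unit ball $\mathbb B_k$. We write $f\otimes f$ for $(x,y)\mapsto f(x)f(y)$. The $\varepsilon_i$ are independent uniform signs. Constants implicit in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $\beta$, and both sides may be infinite.

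## 3 Kernel Embeddings and Their Complexity

### 3.1 Exact and Approximate Embeddings

**Definition 1** (embedding constant). For $0\le\beta\le\alpha\le1$ with $\alpha>0$, let

$$
\Gamma_{\alpha,\beta}=\inf_{k:\ \mathcal F_\alpha\subseteq\mathbb B_k}\ \sup_{h\in\mathbb B_k}\|h\|_\beta .
$$

Since $1\in\mathcal F_\alpha$, we have $\Gamma_{\alpha,\beta}\ge1$.

**Proposition 1** (finiteness and inclusion). *An RKHS satisfying (1) exists if and only if $\Gamma_{\alpha,\beta}<\infty$.*

*Proof.* In each of the three Banach spaces in (1), norm convergence implies pointwise convergence. Both inclusions are therefore bounded by the closed graph theorem, and a multiple of the kernel is admissible in Definition 1. The converse follows by homogeneity. ∎

**Definition 2** (statistical complexities). For $n\ge1$, let

$$
\mathcal R_n=\sup_{x_1,\dots,x_n\in X}\mathbb E\sup_{f\in\mathcal F_\alpha}\frac1n\sum_{i=1}^n\varepsilon_if(x_i),
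$$

$$
\mathcal K_n(k)=\sup_{f\in\mathcal F_\alpha}\inf_{h\in\mathbb B_k}\|f-h\|_\infty+\sup_{x\in X}\sqrt{\frac{k(x,x)}n}.
$$

The two terms of $\mathcal K_n(k)$ are the approximation error and the usual estimation bound for $\mathbb B_k$.

### 3.2 Geometric Functionals

**Definition 3** (entropy integral and length). For $s>0$, let $I_s=\int_0^1N(r)r^{s-1}dr$. The *length* $L(X)$ is the supremum, over finite $Y\subseteq X$, of the total length of a minimum spanning tree of $Y$.

**Definition 4** (partition integrals). Put $\Phi_n(m)=\min\{m,\sqrt{m/n}\}$. For a finitely supported probability measure $\mu$, let

$$
V(\mu,r)=\min_{\mathcal P}\sum_{A\in\mathcal P}\sqrt{\mu(A)},\qquad
V_n(\mu,r)=\min_{\mathcal P}\sum_{A\in\mathcal P}\Phi_n(\mu(A)),
$$

where $\mathcal P$ ranges over partitions of the support into sets of diameter at most $r$. Taking suprema over all such measures, define

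$$
J_\alpha=\sup_\mu\int_0^1V(\mu,r)\,r^{\alpha-1}dr,\qquad
J_{\alpha,n}=\sup_\mu\int_0^1V_n(\mu,r)\,r^{\alpha-1}dr .
$$

## 4 Results: Analytical and Statistical Properties

### 4.1 Existence of Kernels

**Theorem 1** (Hölder kernels). *Let $0<\beta<\alpha\le1$ and $s=2(\alpha-\beta)$.*

*(i) General bounds:* $\ \sup_{0<r\le1}r^sN(r)\lesssim\Gamma_{\alpha,\beta}^2\lesssim I_s$.

*(ii) Entropy criterion: if $\alpha<1$ or $\beta>1/2$, then* $\Gamma_{\alpha,\beta}^2\asymp I_s$.

*(iii) Length criterion:* $\Gamma_{1,1/2}^2\asymp L(X)$. *If $L(X)<\infty$, the kernel can be chosen Lipschitz on $X\times X$.*

**Remark 1.**

1. *Lipschitz kernels.* The RKHS of a Lipschitz kernel lies in $\Lambda^{1/2}(X)$ by Lemma D1(c). Hence a Lipschitz kernel whose RKHS contains all Lipschitz functions exists if and only if $L(X)<\infty$.
2. *The transition at $\beta=1/2$.* The interval $[0,1]$ has finite length and $I_1=\infty$. Part (ii) therefore fails at $(\alpha,\beta)=(1,1/2)$.
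3. *Equal exponents.* For $\beta=\alpha$, the estimates (3) and (4) below hold with $s=0$. They show that (1) is possible exactly when $X$ is finite.

**Theorem 2** (bounded kernels). *Let $0<\alpha\le1$.*

*(i) General bounds:* $\ \sup_{0<r\le1}r^\alpha\sqrt{N(r)}\lesssim\Gamma_{\alpha,0}\lesssim J_\alpha$.

*(ii) Partition criterion: if $\alpha<1$, then* $\Gamma_{\alpha,0}\asymp J_\alpha\asymp\sup_n\sqrt n\,\mathcal R_n$.

**Remark 2.**

1. *Statistical meaning.* For $\alpha<1$, the Hölder ball lies in an RKHS with bounded kernel exactly when $\mathcal R_n=O(n^{-1/2})$.
2. *Critical dimension.* The Cauchy–Schwarz inequality gives $V(\mu,r)\le\sqrt{N(r/2)}$. Thus, for all $0\le\beta<\alpha\le1$, (1) is possible when $\limsup_{r\to0}\log N(r)/\log(1/r)<2(\alpha-\beta)$. It is impossible under the reverse strict inequality.

**Proposition 2** (limits of simpler criteria).

*(i) For each $\alpha<1$, there are two compact metric spaces with identical covering numbers such that $\Gamma_{\alpha,0}$ is finite for exactly one of them.*

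*(ii) There is a compact planar set with $\Gamma_{1,0}<\infty$ and $J_1=\infty$.*

### 4.2 Rademacher Complexity and Excess Risk

**Theorem 3** (kernel approximation at every sample size). *Let $X$ be totally bounded, $0<\alpha\le1$, and $n\ge1$. There is a Borel kernel $k_n$ of finite rank such that*

$$
\mathcal R_n\le\mathcal K_n(k_n)\lesssim J_{\alpha,n}.
$$

*If $\alpha<1$, then also $J_{\alpha,n}\lesssim\mathcal R_n$. This last inequality does not require total boundedness.*

For a loss $\ell$ and a distribution $P$ of labeled inputs, write $\operatorname{Risk}(f)=\int\ell(f(x),y)\,dP(x,y)$.

**Corollary 1** (excess risk). *Let $X$ be totally bounded and $\alpha<1$, and consider $n$ independent observations from $P$.*

*(i) Let $\ell$ be measurable and $1$-Lipschitz in its first argument, with $\ell(0,\cdot)$ bounded. For every $P$, a measurable empirical risk minimizer $\hat h$ over $\mathbb B_{k_n}$ satisfies*

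$$
\mathbb E\operatorname{Risk}(\hat h)-\inf_{f\in\mathcal F_\alpha}\operatorname{Risk}(f)\lesssim J_{\alpha,n}.
$$

*(ii) For the absolute loss, every learner with outputs in $\mathcal F_\alpha$ has expected excess risk $\gtrsim J_{\alpha,n}$ under some $P$.*

**Remark 3.** The kernel $k_n$ depends only on $X$, $\alpha$, and $n$. It uses neither the sample nor its distribution. We make no claim about the time needed to compute it.

## 5 Conclusion

For Hölder exponents below one, the geometry of the input space determines the best kernel embedding up to constants. An entropy integral governs embeddings into Hölder spaces, and a partition integral governs bounded kernels. The finite-sample version of the latter gives the Rademacher complexity of the Hölder ball, which a kernel method always matches.

For Lipschitz functions, the entropy criterion persists for $\beta>1/2$ and is replaced by finite length at $\beta=1/2$. An exact criterion for $\beta<1/2$ remains open at the critical dimension. Proposition 2(ii) shows that the partition integral does not provide one for $\beta=0$.

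## A Additional Notation

Put $\delta_j=2^{-j}$. In a metric space of diameter at most one, fix nested maximal $\delta_j$-separated sets $T_0=\{o\}\subseteq T_1\subseteq\cdots$, and maps $\pi_j$ into $T_j$ with $d(x,\pi_jx)\le\delta_j$. Since $N(\delta_j)\le|T_j|\le N(\delta_{j+1})$,

$$
I_s\asymp\sum_{j\ge0}\delta_j^s|T_j|\qquad(s>0). \tag{2}
$$

A *level-$j$ edge* is a pair of distinct points of $T_j$ at distance at most $3\delta_j$. Let $a_j(f)$ be the supremum of $|f(x)-f(y)|$ over these edges, or zero if there are none. For a nonempty finite set $S$, define the bump

$$
\psi_{j,S}(x)=\delta_j^{\alpha-1}\big(\delta_j/2-d(x,S)\big)_+ .
$$

## B Proofs

### B.1 Proof of Theorem 1(i)

Write $\Gamma=\Gamma_{\alpha,\beta}$.

**Step 1** (lower bound): This step allows $0\le\beta\le\alpha$. For $z\in T_j\setminus T_{j-1}$, the function $\psi_{j,\{z\}}$ equals $\delta_j^\alpha/2$ at $z$. It vanishes at $\pi_{j-1}z$, which lies within $2\delta_j$ of $z$. Hence $\|\psi_{j,\{z\}}\|_\beta\ge\delta_j^{s/2}/4$. Applying Lemmas C1 and C2 to finite subfamilies gives

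$$
\sup_{j\ge1}\delta_j^s|T_j\setminus T_{j-1}|\lesssim\Gamma^2,
\qquad\text{and}\qquad
\sum_{j\ge1}\delta_j^s|T_j\setminus T_{j-1}|\lesssim\Gamma^2\ \text{ if }\alpha<1. \tag{3}
$$

For $s>0$, the first estimate and a geometric sum give $N(\delta_j)\le|T_j|\lesssim\Gamma^2\delta_j^{-s}$.

**Step 2** (construction of the RKHS): Suppose $I_s<\infty$. Let $E_j$ be the energy that Lemma C3 assigns to the graph of level-$j$ edges. Let $\mathcal H$ consist of the continuous functions with

$$
\|f\|_{\mathcal H}^2=f(o)^2+\sum_{j\ge1}\delta_j^{-2\beta}E_j(f)<\infty .
$$

Then $a_j(f)\le E_j(f)^{1/2}\le\delta_j^\beta\|f\|_{\mathcal H}$, so $\|f\|_\beta\lesssim\|f\|_{\mathcal H}$ by Lemma C4. A Cauchy sequence in $\mathcal H$ therefore converges uniformly to a continuous function. By Fatou's lemma it also converges in $\mathcal H$. Thus $\mathcal H$ is an RKHS.

For $f\in\mathcal F_\alpha$, we have $E_j(f)\le9\delta_j^{2\alpha}|T_j|$. Hence $\|f\|_{\mathcal H}^2\lesssim I_s$ by (2). Rescaling the norm gives $\Gamma^2\lesssim I_s$. ∎

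### B.2 Proof of Theorem 1(ii)

We may assume $\Gamma<\infty$, so every $T_j$ is finite by (3). For $\alpha<1$, combine (2) and (3) with the identity

$$
(1-2^{-s})\sum_{j\ge0}\delta_j^s|T_j|=1+\sum_{j\ge1}\delta_j^s|T_j\setminus T_{j-1}| .
$$

Now let $\alpha=1$.

**Step 1** (spanning trees): We claim that, for $0<\beta\le1$ and every finite $Y\subseteq X$, the edge lengths $|e|$ of a minimum spanning tree of $Y$ satisfy

$$
\sum_e|e|^{s}\le64\,\Gamma^2. \tag{4}
$$

Every function on $Y$ with $\|f\|_1\le1$ extends to an element of $\mathcal F_1$, by McShane's theorem and truncation. By Lemma D1(b), the embedding constant of $Y$ is therefore at most $\Gamma$.

Choose $K$ with $\delta_K<\min_e|e|$. For $1\le j\le K$, let $\mathcal S_j$ be the components that remain after deleting the tree edges longer than $\delta_j$. No edge on the tree path from $x$ to $y$ is longer than $d(x,y)$, so $\mathcal S_j$ is $\delta_j$-separated. Every signed sum $g$ of the functions $\delta_j1_S$, $S\in\mathcal S_j$, thus satisfies

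$$
|g|\le1,\qquad |g(x)-g(y)|\le2\sum_{\delta_j<d(x,y)}\delta_j\le4d(x,y).
$$

Root the tree. To an edge with $\delta_j<|e|\le\delta_{j-1}$, assign the pair $(j,S)$, where $S\in\mathcal S_j$ contains the endpoint farther from the root. That endpoint is the top vertex of $S$, so the assignment is injective. Moreover, $[\delta_j1_S]_\beta\ge|e|^{1-\beta}/2$. Lemma C2, applied on $Y$, proves (4).

**Step 2** (from trees to entropy): Let $\beta>1/2$, so that $0<s<1$. Take $Y=T_m$ and $j\le m$, and delete the tree edges longer than $\delta_j$. A remaining component of length $\lambda$ is traversed by a walk of length $2\lambda$. It therefore contains at most $1+2\lambda/\delta_j$ points of $T_j$. Hence

$$
|T_j|\le1+2\sum_e\min\{1,|e|/\delta_j\}.
$$

Since $0<s<1$, we have $\sum_j\delta_j^s\min\{1,t/\delta_j\}\lesssim t^s$. By (4), $\sum_{j\le m}\delta_j^s|T_j|\lesssim\Gamma^2$. Let $m\to\infty$ and use (2). ∎

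### B.3 Proof of Theorem 1(iii)

The bound $L(X)\lesssim\Gamma_{1,1/2}^2$ is (4) with $s=1$. Conversely, suppose $L=L(X)<\infty$, and note that $L\ge1$. Fix a finite set $Y\ni o$ with at least two points.

**Step 1** (a vector-valued inequality): There is an absolute constant $C_0$ such that all $f_1,\dots,f_m:Y\to\mathbb R$ satisfy

$$
\sum_i[f_i]_{1/2}^2\le C_0L\max_{x\ne y}\sum_i\frac{(f_i(x)-f_i(y))^2}{d(x,y)^2}. \tag{5}
$$

By homogeneity, we may assume that $F=(f_1,\dots,f_m)$ is $1$-Lipschitz into Euclidean space. Join $F(x)$ to $F(y)$ by a segment for every edge of a minimum spanning tree of $Y$. The union is connected, has diameter at most one, and has length at most $L$.

Let $Q$ be the form given by Lemma C6, and let $\theta_i$ be the coordinate vectors. Then $(f_i(x)-f_i(y))^2\le d(x,y)Q(\theta_i)$. Hence $\sum_i[f_i]_{1/2}^2\le\operatorname{tr}Q\le C_0L$.

**Step 2** (conductances): Consider the vectors, indexed by pairs $x\ne y$ of $Y$, of the form

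$$
\sum_i\left(C_0L\,\frac{(f_i(x)-f_i(y))^2}{d(x,y)^2}-[f_i]_{1/2}^2\right).
$$

They form a convex cone, which by (5) is disjoint from the open negative orthant. Separation yields a probability vector $\nu$ on pairs that has nonnegative inner product with the whole cone. The energy $E(f)=\sum\nu_{xy}(f(x)-f(y))^2/d(x,y)^2$ therefore satisfies

$$
(C_0L)^{-1}[f]_{1/2}^2\le E(f)\le[f]_1^2 .
$$

In particular, the network is connected, and its effective resistance satisfies $R(x,y)\le C_0L\,d(x,y)$.

**Step 3** (the kernel): By polarization, the squared norm $\frac12(f(o)^2+E(f))$ on $\mathbb R^Y$ has kernel

$$
k_Y(x,y)=2+R(x,o)+R(y,o)-R(x,y).
$$

Its unit ball contains the restriction of $\mathcal F_1$. Since $R$ is a metric by Lemma D2,

$$
|k_Y(x,y)-k_Y(x',y)|\le2C_0L\,d(x,x').
$$

Every $T_j$ is finite, because $(|T_j|-1)\delta_j\le L$. Apply Lemma C5 to the kernels $k_{T_j}(\pi_jx,\pi_jy)$ and the functions $f\circ\pi_j$. The limit $k$ satisfies $\mathcal F_1\subseteq\mathbb B_k$, the same Lipschitz bound, and $k(x,x)\lesssim L$. Lemma D1(c) gives $\Gamma_{1,1/2}^2\lesssim L$. ∎

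### B.4 Proof of Theorem 2

We use Theorem 3, which is proved independently below. The lower bound in (i) was obtained in B.1, Step 1.

We have $\sqrt n\,V_n(\mu,r)\le V(\mu,r)$, with equality for all $r$ once every atom of $\mu$ has mass at least $1/n$. Thus $J_\alpha=\sup_n\sqrt n\,J_{\alpha,n}$.

Suppose $J_\alpha<\infty$. The uniform measure on $m$ points that are $r$-separated has $V(\mu,t)=\sqrt m$ for $t\le r$, so $X$ is totally bounded. The kernels of Theorem 3 satisfy $k_n(x,x)\lesssim J_\alpha^2$. Their unit balls approximate $\mathcal F_\alpha$ uniformly within $O(J_\alpha/\sqrt n)$. Lemma C5 gives $\Gamma_{\alpha,0}\lesssim J_\alpha$.

For $\alpha<1$,

$$
J_\alpha=\sup_n\sqrt n\,J_{\alpha,n}\overset{(a)}{\lesssim}\sup_n\sqrt n\,\mathcal R_n\overset{(b)}{\le}\Gamma_{\alpha,0}.
$$

Here (a) is the last assertion of Theorem 3, and (b) applies (6) below to kernels with $\mathcal F_\alpha\subseteq\mathbb B_k$. ∎

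### B.5 Proof of Theorem 3

Put $\rho_j=8^{-j}$ and $W(\mu)=\sum_{j\ge0}\rho_j^\alpha V_n(\mu,\rho_j)$. Since $V_n\le1$ and $V_n$ is nonincreasing in $r$, the number $D=32\sup_\mu W(\mu)$ is finite and $D\asymp J_{\alpha,n}$.

Write $\Phi_n(m)=m\varphi(m)$, where $\varphi(m)=\min\{1,(nm)^{-1/2}\}$ and $\varphi(0)=1$. The function $\Phi_n$ is nondecreasing and $\varphi$ is nonincreasing.

**Step 1** (the Rademacher bound): For every kernel,

$$
\mathbb E\sup_{h\in\mathbb B_k}\sum_i\varepsilon_ih(x_i)
=\mathbb E\Big\|\sum_i\varepsilon_ik(\cdot,x_i)\Big\|_{\mathcal H_k}
\le\Big(\sum_ik(x_i,x_i)\Big)^{1/2}.
$$

Adding the approximation error gives

$$
\mathcal R_n\le\mathcal K_n(k). \tag{6}
$$

**Step 2** (nested partitions): Fix a finite $Y\subseteq X$ and a probability measure $\mu$ on $Y$. Let $\mathcal P_j$ attain $V_n(\mu,\rho_j)$, and complete it to a partition of $Y$ by singletons of mass zero. Choose $K\ge1$ such that $Y$ is $\rho_K$-separated. Let $\mathcal A_K$ be the partition into singletons, and let $\mathcal A_0=\{Y\}$.

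For $j=K-1,\dots,1$, attach each cell of $\mathcal A_{j+1}$ to a cell of largest mass among the cells of $\mathcal P_j$ that it meets. Let $P'$ be the union of the cells attached to $P$. The nonempty sets $P'$ form $\mathcal A_j$. These partitions are nested. By induction, cells of $\mathcal A_j$ have diameter at most $\rho_j+4\rho_{j+1}\le2\rho_j$. Furthermore,

$$
\sum_{P\in\mathcal P_j}\Phi_n(\mu(P'))
\overset{(a)}{\le}\sum_{P\in\mathcal P_j}\big(\mu(P')+\mu(P)\big)\varphi(\mu(P))
\overset{(b)}{\le}2V_n(\mu,\rho_j).
$$

Inequality (a) uses $\Phi_n(a)\le\Phi_n(a+m)\le(a+m)\varphi(m)$. For (b), each $x\in P'$ lies in a cell $P(x)\in\mathcal P_j$ of mass at most $\mu(P)$, and $\sum_x\mu(\{x\})\varphi(\mu(P(x)))=V_n(\mu,\rho_j)$. The resulting bound also holds for $\mathcal A_0$ and $\mathcal A_K$.

Regard cells at different levels as distinct, and put $b_A=16\rho_j^\alpha$ for $A\in\mathcal A_j$. We have shown

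$$
\sum_Ab_A\Phi_n(\mu(A))\le D. \tag{7}
$$

**Step 3** (a kernel for one measure): Choose $z_A\in A$ for every cell. For $f\in\mathcal F_\alpha$, put $\theta_A=f(z_A)$ at the root, and $\theta_A=f(z_A)-f(z_{\operatorname{parent}(A)})$ elsewhere. Then $f=\sum_A\theta_A1_A$ on $Y$, and $|\theta_A|\le b_A$.

Call $A$ *heavy* if $\mu(A)\ge1/n$, and *light* otherwise. Define

$$
k=D\sum_{A\text{ heavy}}b_A\sqrt{\frac n{\mu(A)}}\;1_A\otimes1_A,\qquad
\eta=\sum_{A\text{ light}}b_A1_A,\qquad
h=\sum_{A\text{ heavy}}\theta_A1_A .
$$

Then $|f-h|\le\eta$ on $Y$. By Lemma D1(d) and (7),

$$
\|h\|_{\mathcal H_k}^2\le\frac1D\sum_{A\text{ heavy}}b_A\sqrt{\frac{\mu(A)}n}\le1 .
$$

Again by (7),

$$
\int\Big(\eta(x)+\frac{k(x,x)}{nD}\Big)d\mu(x)=\sum_Ab_A\Phi_n(\mu(A))\le D. \tag{8}
$$

**Step 4** (mixing the kernels): Call a pair $(k,\eta)$ on $Y$ *admissible* if for every $f\in\mathcal F_\alpha$ there is $h\in\mathbb B_k$ with $|f-h|\le\eta$ on $Y$. Admissible pairs form a convex set. Indeed, if $h_i\in\mathbb B_{k_i}$ and $h=\sum_ip_ih_i$ is a convex combination, then

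$$
\sum_ip_ik_i-h\otimes h=\sum_ip_i(k_i-h_i\otimes h_i)+\sum_ip_i(h_i-h)\otimes(h_i-h)
$$

is positive semidefinite, and Lemma D1(a) applies.

The profiles $x\mapsto\eta(x)+k(x,x)/(nD)$ of admissible pairs thus form a convex subset of $\mathbb R^Y$. Suppose that no profile is everywhere smaller than $2D$. Separation then gives a probability measure $\mu$ under which every profile has mean at least $2D$, contradicting (8). Hence some admissible pair satisfies $\eta\le2D$ and $k(x,x)\le2nD^2$ on $Y$.

Since $X$ is totally bounded, we can choose $Y$ and a Borel map $\pi:X\to Y$ with $d(x,\pi x)^\alpha\le D$. Put $k_n(x,y)=k(\pi x,\pi y)$. Approximating $f$ by $h\circ\pi\in\mathbb B_{k_n}$ gives $\mathcal K_n(k_n)\le(3+\sqrt2)D$.

**Step 5** (matching lower bound): Let $\alpha<1$. For a sample $\mathbf x=(x_1,\dots,x_n)$, put

$$
Z(\mathbf x,r)=\max_{\mathcal S}\sum_{S\in\mathcal S}\sqrt{\#\{i:x_i\in S\}},
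$$

where $\mathcal S$ ranges over finite $r$-separated families of finite sets. Let $\mathcal S_j$ attain this maximum at $r=\rho_j=\delta_{3j}$. By Lemma C1, the function

$$
g=\sum_{j=1}^K\sum_{S\in\mathcal S_j}\operatorname{sign}\Big(\sum_i\varepsilon_i\psi_{3j,S}(x_i)\Big)\psi_{3j,S}
$$

satisfies $\|g\|_\alpha\lesssim1$. Since $\psi_{3j,S}=\rho_j^\alpha/2$ on $S$, Khintchine's inequality gives

$$
n\mathcal R_n\gtrsim\mathbb E\sum_i\varepsilon_ig(x_i)\gtrsim\sum_{j=1}^K\rho_j^\alpha Z(\mathbf x,\rho_j).
$$

Let $K\to\infty$ and draw $\mathbf x$ from $\mu^n$. Since $\rho_{j-1}\ge6\rho_j$, Lemma C7 yields

$$
W(\mu)\le8\sum_{j\ge1}\rho_j^\alpha\Big(\frac{V_n(\mu,\rho_j)}{16}+\frac9n\,\mathbb EZ(\mathbf x,\rho_j)\Big)
\le\frac12W(\mu)+C_\alpha\mathcal R_n .
$$

As $W(\mu)$ is finite, $J_{\alpha,n}\lesssim\mathcal R_n$. ∎

### B.6 Proof of Corollary 1

(i) By symmetrization and contraction [17, Chapter 26], the expected excess risk over $\mathbb B_{k_n}$ is at most $2\sup_x\sqrt{k_n(x,x)/n}$. The best risk in $\mathbb B_{k_n}$ exceeds the best risk in $\mathcal F_\alpha$ by at most the approximation error. The sum is at most $2\mathcal K_n(k_n)$.

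(ii) Let $m=Mn$ for a positive integer $M$. Choose $z_1,\dots,z_m$ attaining at least half of $\mathcal R_m$, and let $P$ be the uniform mixture of the pairs $(z_i,\varepsilon_i)$. Every $f\in\mathcal F_\alpha$ has risk $1-\frac1m\sum_i\varepsilon_if(z_i)$.

The learner's output $\hat f$ depends on at most $n$ sampled signs, and the other signs contribute zero in expectation. Hence $\mathbb E\sum_i\varepsilon_i\hat f(z_i)\le n\mathcal R_n$. Since $\Phi_{Mn}\ge\Phi_n/\sqrt M$, Theorem 3 shows that the excess risk, averaged over the signs, is at least

$$
\frac12\mathcal R_{Mn}-\frac1M\mathcal R_n\ge\Big(\frac{c_\alpha}{\sqrt M}-\frac{C_\alpha}M\Big)J_{\alpha,n}.
$$

Choose $M$ large in terms of $\alpha$. ∎

### B.7 Proof of Proposition 2

(i) Define $t_j$ by $t_j^\alpha=2^{-j/2}/(j+1)$. Let $X_1$ be the binary sequences, at distance $t_j$ when they first differ at index $j\ge0$. Let $X_2=\{1,2,\dots,\infty\}$, with $d(a,b)=t_{\lfloor\log_2\min(a,b)\rfloor}$ for $a\ne b$. Both are compact ultrametric spaces with $N(r)=2^j$ for $t_j\le r<t_{j-1}$.

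On $X_1$, let $\mu$ be uniform on the sequences that vanish from index $m$ onward. Then $V(\mu,r)=2^{j/2}$ for $t_j\le r<t_{j-1}$ and $j\le m$. Hence $J_\alpha\gtrsim\sum_j(j+1)^{-1}=\infty$, and Theorem 2 gives $\Gamma_{\alpha,0}=\infty$.

On $X_2$, every $f\in\mathcal F_\alpha$ satisfies $\sum_a(f(a)-f(\infty))^2\le\sum_j(j+1)^{-2}$. The RKHS of the bounded kernel $1+1_{\{x=y\}}$ therefore contains $\Lambda^\alpha(X_2)$.

(ii) Rescaling does not affect finiteness, so we do not normalize the diameter. Let $X$ be the four-corner Cantor set whose generation $j$ consists of $4^j$ squares of side $t_j=2^{-j}/(j+1)$. A set of diameter at most $t_j$ meets at most nine of these squares. If $\mu$ is uniform on one point of $X$ from each square of generation $m\ge j$, then $V(\mu,r)\ge2^j/3$ for $r\le t_j$. Thus $J_1=\infty$.

The $t_j$-neighborhood $U_j$ of $X$ has area at most $9(j+1)^{-2}$. The weight $w=\sum_j(j+1)^{1/2}1_{U_j}$ is therefore integrable, and $w\gtrsim(j+1)^{3/2}$ on $U_j$. For a bounded Lipschitz function $f$ on $\mathbb R^2$, put $q(f)^2=\int w\,(f^2+|\nabla f|^2)<\infty$.

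Fix $x\in X$. Let $m_j$ be the mean of $f$ on the circle of radius $t_j$ about $x$, and let $A_j\subseteq U_j$ be the annulus between radii $t_{j+1}$ and $t_j$. Since $t_j/t_{j+1}\le4$, radial integration gives $|m_{j+1}-m_j|\lesssim\|\nabla f\|_{L^2(A_j)}$. The trace inequality on the unit disc gives $|m_0|\lesssim q(f)$. As the annuli are disjoint,

$$
|f(x)|\lesssim q(f)+\Big(\sum_j(j+1)^{-3/2}\Big)^{1/2}q(f).
$$

Evaluations at points of $X$ are thus uniformly bounded functionals on the Hilbert completion under $q$. Their inner products define a bounded kernel. Its RKHS contains $\Lambda^1(X)$ by McShane's theorem. ∎

## C Internal Lemmas

**Lemma C1** (sums of bumps). *For finitely many $j\ge1$, let $\mathcal S_j$ be a finite $\delta_j$-separated family of finite sets, and let $|c_{j,S}|\le1$. If $\alpha<1$, or if only one $j$ occurs, then $\|\sum_{j,S}c_{j,S}\psi_{j,S}\|_\alpha\lesssim1$.*

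*Proof.* At each point, at most one bump of level $j$ is nonzero. The level-$j$ sum is therefore bounded by $\delta_j^\alpha/2$ and has Lipschitz constant at most $2\delta_j^{\alpha-1}$. Its increment at distance $t$ is at most $\min\{\delta_j^\alpha,2t\delta_j^{\alpha-1}\}\le2t^\alpha$. For $\alpha<1$, these minima decay geometrically on both sides of $\delta_j=t$. ∎

**Lemma C2** (random signs). *If $\|\sum_i\varepsilon_ig_i\|_\alpha\le A$ for all choices of signs, then $\sum_i\|g_i\|_\beta^2\le A^2\Gamma_{\alpha,\beta}^2$.*

*Proof.* If $\mathcal F_\alpha\subseteq\mathbb B_k$, then $\sum_i\|g_i\|_{\mathcal H_k}^2=\mathbb E\|\sum_i\varepsilon_ig_i\|_{\mathcal H_k}^2\le A^2$. Multiply by $\sup_{h\in\mathbb B_k}\|h\|_\beta^2$ and take the infimum over $k$. ∎

**Lemma C3** (conductances; a case of [10]). *A graph on a finite set $Y$ has edge weights $c_{xy}\ge0$ with $\sum c_{xy}\le|Y|$ such that $E(f)=\sum c_{xy}(f(x)-f(y))^2$ satisfies $(f(x)-f(y))^2\le E(f)$ for every $f$ and every edge.*

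*Proof.* Let $m\le|Y|$ be the dimension of the span of the incidence vectors $v_{xy}=1_x-1_y$. Choose a probability vector $w$ on the edges that maximizes the determinant of $M=\sum w_{xy}v_{xy}v_{xy}^\top$ on this span. Differentiating $\log\det M$ toward a single edge gives $\langle v_{xy},M^{-1}v_{xy}\rangle\le m$. By the Cauchy–Schwarz inequality, $\langle f,v_{xy}\rangle^2\le m\langle f,Mf\rangle$. Take $c=mw$. ∎

**Lemma C4** (chaining). *If $f$ is continuous, $\beta>0$, and $a_j(f)\le A\delta_j^\beta$ for all $j$, then $[f]_\beta\lesssim A$.*

*Proof.* Let $\delta_{m+1}<d(x,y)\le\delta_m$. The points $\pi_mx$ and $\pi_my$ coincide or form a level-$m$ edge. The points $\pi_{j-1}x$ and $\pi_jx$ coincide or form a level-$j$ edge, and likewise for $y$. Telescoping gives $|f(x)-f(y)|\le2\sum_{j\ge m}a_j(f)\lesssim A\,d(x,y)^\beta$. ∎

**Lemma C5** (limits of kernels). *Let $(k_i)$ be uniformly bounded kernels. Suppose that every $f\in\mathcal F_\alpha$ is the pointwise limit of some sequence $h_i\in\mathbb B_{k_i}$. Then $(k_i)$ has a pointwise cluster point $k$ with $\mathcal F_\alpha\subseteq\mathbb B_k$.*

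*Proof.* Tychonoff's theorem gives a convergent subnet. Positive semidefiniteness of $k_i-h_i\otimes h_i$ passes to the limit, and Lemma D1(a) applies. ∎

**Lemma C6** (a quadratic form for a curve). *Let $G\subseteq\mathbb R^m$ be compact and connected, with diameter at most one and one-dimensional Hausdorff measure $\lambda<\infty$. There is a positive semidefinite quadratic form $Q$ such that*

$$
\operatorname{tr}Q\le C\lambda,\qquad
\langle\theta,x-y\rangle^2\le|x-y|\,Q(\theta)\quad(x,y\in G,\ \theta\in\mathbb R^m),
$$

*where $C$ is an absolute constant.*

*Proof.* Use the nets $T_j$ of $G$ and the numbers $b(j,z)$ from Lemma D3. Call a level $j$ *regular* if $j\ge4$ and $|T_{j-4}|\ge2$. Call $z\in T_j$ *flat* if $j$ is regular and $b(j,z)<\delta_j/4$.

**Step 1** (edges without a flat endpoint): Apply Lemma C3 to the level-$j$ edges between non-flat points, and put

$$
Q_j'(\theta)=\delta_j^{-1}\sum c_{xy}\langle\theta,x-y\rangle^2 .
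$$

Each such edge satisfies $\langle\theta,x-y\rangle^2\le\delta_jQ'_j(\theta)$. The trace of $Q_j'$ is at most $9\delta_j$ times the number of non-flat points. At a regular level, it is therefore at most $144\sum_zb(j,z)^2/\delta_j$.

At most four other levels have edges. At each of them $\delta_j|T_j|\le2\lambda$, since the disjoint balls of radius $\delta_j/2$ about the net points each contain length at least $\delta_j/2$ of $G$. Lemma D3 now gives $\sum_j\operatorname{tr}Q_j'\lesssim\lambda$.

**Step 2** (edges with a flat endpoint): Let $z\in T_j$ be flat, and fix a line attaining $b=b(j,z)$. The neighbors of $z$ project onto this line at mutual distances greater than $\delta_j/2$. Hence $z$ has at most 13 neighbors.

Put $z'=\pi_{j-4}z$. The closed $\delta_{j-4}$-balls about $T_{j-4}$ cover the connected set $G$. Some $z''\in T_{j-4}$ thus satisfies $16\delta_j<|z''-z'|\le32\delta_j$. The pair $z',z''$ is an edge of level $j-4$ and lies in $B(z,50\delta_j)$.

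Let $u=z''-z'$, and let $v=y-z$ for a neighbor $y$ of $z$. The components of $u$ and $v$ orthogonal to the line have norm at most $2b$. The parallel component of $u$ has norm at least $15\delta_j$, and $|v|\le3\delta_j$. Matching the parallel components gives

$$
v=tu+w_{z,y},\qquad|t|\le\tfrac15,\qquad|w_{z,y}|\le3b .
$$

Put $Q_j''(\theta)=\delta_j^{-1}\sum_{z,y}\langle\theta,w_{z,y}\rangle^2$, where the sum runs over flat points and their neighbors. By Lemma D3, $\sum_j\operatorname{tr}Q_j''\lesssim\lambda$.

**Step 3** (recursion): Let $Q_0=\sum_j(Q_j'+Q_j'')$ and $f=\langle\theta,\cdot\rangle$. With $a_j(f)=0$ for $j\le0$, Steps 1 and 2 give

$$
a_j(f)\le\tfrac15a_{j-4}(f)+\sqrt{\delta_jQ_0(\theta)} .
$$

Since $\sqrt{\delta_{j-4}}=4\sqrt{\delta_j}$, induction yields $a_j(f)\le5\sqrt{\delta_jQ_0(\theta)}$. By Lemma C4, an absolute multiple of $Q_0$ has the required properties. ∎

**Lemma C7** (partitions and separated families). *Let $\mu$ be a finitely supported probability measure, let $\mathbf x\sim\mu^n$, and let $Z$ be as in B.5. Then*

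$$
V_n(\mu,6r)\le\frac1{16}V_n(\mu,r)+\frac9n\,\mathbb EZ(\mathbf x,r).
$$

*Proof.* Repeatedly choose a remaining support point $z_i$ that maximizes $m_i=\mu(B(z_i,r))$, and remove the set $A_i$ of remaining points within distance $3r$ of it. The sets $A_i$ partition the support and have diameter at most $6r$. The balls $B(z_i,r)$, restricted to the support, are $r$-separated. Every $x\in A_i$ satisfies $\mu(B(x,r))\le m_i$.

**Step 1** (indices with $m_i\ge1/n$): The arithmetic–geometric mean inequality gives

$$
\Phi_n(\mu(A_i))\le\sqrt{\mu(A_i)/n}\le\tfrac1{16}\mu(A_i)\varphi(m_i)+4\sqrt{m_i/n}.
$$

A cell of diameter at most $r$ that contains $x$ lies in $B(x,r)$. Hence

$$
\sum_i\mu(A_i)\varphi(m_i)\le\int\varphi\big(\mu(B(x,r))\big)\,d\mu(x)\le V_n(\mu,r).
$$

Let $n_i$ count the sample points in $B(z_i,r)$. Since $nm_i\ge1$, we have $\mathbb En_i^2\le2(nm_i)^2$. Hölder's inequality gives

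$$
\mathbb E\sqrt{n_i}\ge(\mathbb En_i)^{3/2}(\mathbb En_i^2)^{-1/2}\ge\sqrt{nm_i/2}.
$$

Therefore $\sum_i\sqrt{m_i/n}\le\sqrt2\,\mathbb EZ(\mathbf x,r)/n$, where the sum runs over these indices.

**Step 2** (indices with $m_i<1/n$): Let $U$ be the union of the corresponding sets $A_i$. Their total contribution is at most $\mu(U)$. A sample point in $U$ is farther than $r$ from all other sample points with probability at least $(1-1/n)^{n-1}\ge1/3$. Such points form an $r$-separated family of singletons, so $\mu(U)\le3\,\mathbb EZ(\mathbf x,r)/n$.

Adding the two contributions and using $4\sqrt2+3<9$ finishes the proof. ∎

## D External Lemmas

**Lemma D1** (RKHS facts [1, 13]). *Let $k$ be a kernel.*

*(a) $f\in\mathbb B_k$ if and only if $k-f\otimes f$ is positive semidefinite.*

*(b) The unit ball of the restriction of $k$ to a subset consists of the restrictions of elements of $\mathbb B_k$.*

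*(c) $\sup_{h\in\mathbb B_k}h(x)^2=k(x,x)$ and $\sup_{h\in\mathbb B_k}(h(x)-h(y))^2=k(x,x)-2k(x,y)+k(y,y)$.*

*(d) If $k=\sum_ic_i\,g_i\otimes g_i$ is a finite sum with $c_i>0$, then $\|\sum_i\theta_ig_i\|_{\mathcal H_k}^2\le\sum_i\theta_i^2/c_i$.*

**Lemma D2** (resistance metric [11]). *In a finite connected network with energy $E(f)=\sum c_{xy}(f(x)-f(y))^2$, the effective resistance $R(x,y)=\sup\{(f(x)-f(y))^2:E(f)\le1\}$ is a metric.*

**Lemma D3** (traveling salesman theorem [16]; see also [3]). *Let $G\subseteq\mathbb R^m$ be compact and connected, with one-dimensional Hausdorff measure $\lambda$. Let $T_j$ be nested maximal $2^{-j}$-separated subsets of $G$. For $z\in T_j$, let $b(j,z)$ be the least $b$ such that $G\cap B(z,50\cdot2^{-j})$ lies within distance $b$ of some line. Then*

$$
\sum_j\sum_{z\in T_j}2^j\,b(j,z)^2\le C\lambda,
$$

*where $C$ is absolute. In particular, it does not depend on $m$.*

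## References

[1] N. Aronszajn, Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68 (1950).

[2] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111 (1983).

[3] M. Badger and S. McCurdy, Subsets of rectifiable curves in Banach spaces I, II. *Illinois J. Math.* 67 (2023).

[4] R. M. Dudley, The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40 (1969).

[5] C. Fiedler, Lipschitz and Hölder continuity in reproducing kernel Hilbert spaces. arXiv:2310.18078.

[6] N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162 (2015).

[7] E. Giné and J. Zinn, Empirical processes indexed by Lipschitz functions. *Ann. Probab.* 14 (1986).

[8] L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer, Efficient regression in metric spaces via approximate Lipschitz extension. *IEEE Trans. Inform. Theory* 63 (2017).

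[9] P. W. Jones, Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102 (1990).

[10] J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems. *Canad. J. Math.* 12 (1960).

[11] D. J. Klein and M. Randić, Resistance distance. *J. Math. Chem.* 12 (1993).

[12] U. von Luxburg and O. Bousquet, Distance-based classification with Lipschitz functions. *J. Mach. Learn. Res.* 5 (2004).

[13] V. I. Paulsen and M. Raghupathi, *An Introduction to the Theory of Reproducing Kernel Hilbert Spaces*. Cambridge University Press, 2016.

[14] A. Pietsch, Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Math.* 28 (1967).

[15] M. Schölpple and I. Steinwart, Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711.

[16] R. Schul, Subsets of rectifiable curves in Hilbert space: the analyst's TSP. *J. Anal. Math.* 103 (2007).

[17] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

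[18] I. Steinwart, Reproducing kernel Hilbert spaces cannot contain all continuous functions on a compact metric space. arXiv:2002.03171.

[19] M. Talagrand, Regularity of Gaussian processes. *Acta Math.* 159 (1987).

[20] J. Weed and F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25 (2019).
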